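\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\conv}{\mathsf{conv}\,}
\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\ipt}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
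\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the Exactness of Spectral Convexification\\ under Gaussian Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\lambda^{-1}(\calC)$ be a compact spectral set in a finite-dimensional FTvN system, where $\calC$ need not be invariant. We maximize a Gaussian linear function over this set subject to $m$ Gaussian linear equations, and ask how often replacing the set by its convex hull solves the problem exactly. For homogeneous equations, when $\calC$ lies on a sphere about the origin and the origin is in the relative interior of the hull, we give a formula for this probability that holds for every $m$ and in every dimension. For eigenvalues and singular values of large real matrices, any compact $\calC$, and growing $m$ below the Dvoretzky dimension of the hull, we show that the relaxed solution is close in total variation to the projection of one Gaussian matrix onto the hull. This gives explicit limit laws. For example, for $n\times n$ symmetric matrices with a prescribed traceless, equally spaced spectrum and $m\sim sn^{3/2}$ homogeneous equations, the probability of exactness tends to $\exp(-(45\pi^2s/256)^2)$.
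\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks when the convexification of a spectral constraint solves the optimization problem in which it appears. Let $\bbV$ and $\bbW$ be finite-dimensional real inner-product spaces, and let $\lambda:\bbV\to\bbW$. Following Gowda~\cite{Gowda_19}, the triple $(\bbV,\bbW,\lambda)$ is a {\em FTvN system} if
\begin{enumerate}[label=(P\arabic*),leftmargin=2.5\parindent]
\item \label{P1} $\ipt{x}{y}\le\ipt{\lambda(x)}{\lambda(y)}$ for all $x,y\in\bbV$, and
\item \label{P2} for each $c\in\bbV$ and $u\in\lambda(\bbV)$, some $x\in\lambda^{-1}(u)$ satisfies $\ipt{c}{x}=\ipt{\lambda(c)}{u}$.
\end{enumerate}
The range $\calK:=\lambda(\bbV)$ is then a closed convex cone. Many examples are listed in~\cite{Gowda_23}. The two main ones, both with the trace inner product and $\bbW=\bbR^n$, are
\begin{enumerate}[label=(E\arabic*),leftmargin=2.5\parindent]
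\item \label{E1} the real symmetric matrices $\bbV=\bbS^n$, where $\lambda$ lists the eigenvalues in non-increasing order, and
\item \label{E2} the real matrices $\bbV=\bbR^{d\times n}$ with $d\ge n$, where $\lambda$ lists the singular values in non-increasing order.
\end{enumerate}

A set $\calC\subseteq\bbW$ induces the {\em spectral set} $\calE:=\lambda^{-1}(\calC)$. Such sets model constraints on rank, on spectral gaps, or on the whole spectrum~\cite{Garner,Ito,Li}. Throughout, $\calC\cap\calK$ is nonempty and compact. Extending results for invariant sets (see, e.g.,~\cite{Kim}), Zhao~\cite[Theorem~3.2]{Zhao} proved that
\begin{equation}
\calB:=\conv\calE=\lambda^{-1}(\calP),\qquad\mbox{where}\quad \calP:=\calD+\calK^\circ\quad\mbox{and}\quad\calD:=\conv(\calC\cap\calK). \label{eq:zhao}
\end{equation}
The purpose of this formula is to relax problems that have further constraints. Given $c\in\bbV$, a linear map $A:\bbV\to\bbR^m$ and $b\in\bbR^m$, consider the problem and its relaxation
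\begin{align}
&\max\;\ipt{c}{x}\quad\mbox{s.t.}\quad Ax=b,\;\;\lambda(x)\in\calC, \tag{SP}\label{SP}\\
&\max\;\ipt{c}{x}\quad\mbox{s.t.}\quad Ax=b,\;\;x\in\calB. \tag{CP}\label{CP}
\end{align}
Formula~\eqref{eq:zhao} does not say when~\eqref{CP} solves~\eqref{SP}, and two equations can already prevent this (cf.~Example~\ref{eg:orbit}). We answer the question for random data. From now on, $c$ and the $m\ge1$ rows of $A$ are independent standard Gaussian vectors in $\bbV$, and $b$ is deterministic. Almost surely, \eqref{CP} is either infeasible or has a unique solution $x^*$. We call it {\em exact} if it is feasible and $x^*\in\calE$, and we write
\[
p_m(b):=\bbP[\,\eqref{CP}\mbox{ is exact}\,].
\]

Deterministic results on this question give rank bounds~\cite{Li}, or exactness for very few or specially structured constraints~\cite{RSW}. For random data, attention has centered on the rank-one constraint of quadratic programming. Burer and Ye~\cite{BY} prove exactness when the number of variables is a sufficiently large polynomial in $m$, and Wang and K{\i}l{\i}n\c{c}-Karzan~\cite{WK} treat Gaussian data with $m$ fixed. The optimal rank for a random objective over correlation matrices is studied in~\cite{EH}. We know of no such result for general spectral sets.

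Three lines of work are close to ours in method. Amelunxen and B\"urgisser~\cite{AB} express the law of the solution of a Gaussian conic program through curvature measures. Their results cover~\eqref{CP} when $b=0$ and $\calB$ is the intersection of a convex cone with the unit ball. Taylor, Loftus and Tibshirani~\cite{TLT} apply the Kac--Rice formula to the optimality conditions of~\eqref{CP} without equations, and we borrow this idea. Finally, Gaussian comparison inequalities~\cite{Gordon,TOH,HR} relate random convex programs to problems with a single Gaussian vector. They control optimal values and other quantities that are stable under small changes of $x^*$. Exactness is not such a quantity, since it can be decided by the smallest eigenvalue gap of a random matrix.

\subsection{Main Contributions}

We first compute the law of $x^*$ for an arbitrary compact convex set, up to an explicit error term (cf.~Theorem~\ref{thm:law}). We then derive three results.

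\begin{enumerate}[label=(\alph*),leftmargin=1.5\parindent]
\item In any FTvN system, suppose that $\calC$ lies on a sphere about the origin and that $0$ is in the relative interior of $\calB$. Then $p_m(0)=\bbP[Z\ge m]$ for all $m$, where $Z$ is an explicit sum of conditionally independent Bernoulli variables (cf.~Theorem~\ref{thm:exact}).

\item Consider~\ref{E1} or~\ref{E2} with any $\calC$, and let $w$ and $R$ be the Gaussian width and the radius of $\calE$. Suppose that $n,m\to\infty$, $m=o(w^2/R^2)$ and $\limsup\norm{b}/w<1$. Then $\lambda(x^*)$ is close in total variation to the projection onto $\calP$ of the rescaled spectrum of one Gaussian matrix (cf.~Theorem~\ref{thm:tv}). Thus the set $\calP$ in~\eqref{eq:zhao} also determines how often the relaxation is exact.

\item In the same regime, we locate the threshold for exactness in three cases (cf.~Section~\ref{sec:special}). It has order $n^{3/2}$ for every convex set of traceless spectra whose eigenvalue gaps are all comparable. It has order $n$ for orthogonal matrices, and order $n^{1/3}$ for square matrices with singular values in the $k$-sparse ellipsoid of~\cite{Zhao}, with $k$ and the leading block fixed. We obtain the limiting probability for equally spaced spectra and in the last two cases.
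\end{enumerate}

\subsection{Notations}

Let $N:=\dim\bbV$. For a closed convex set $\calS$, let $\Pi_\calS$ be the Euclidean projection onto $\calS$ and $\calN_\calS(x)$ the normal cone at $x$. The polar cone of $\calK$ is $\calK^\circ$. Let $g$ be a standard Gaussian vector in $\bbV$ and $\gamma:=\lambda(g)$. Let $\varphi_k$ be the standard Gaussian density in dimension $k$. Define
\[
h(z):=\max_{x\in\calB}\,\ipt{z}{x},\qquad w:=\bbE\,h(g),\qquad R:=\max_{x\in\calB}\,\norm{x}.
\]
We assume $R>0$, and call $w^2/R^2$ the Dvoretzky dimension of $\calB$. Let $M:\bbV\to\bbR^{m+1}$ be the map $Mx:=(\ipt{c}{x},Ax)$, with coordinates indexed from $0$. Let $S^m$ be the unit sphere of $\bbR^{m+1}$, with surface measure $d\theta$, and let $S^m_+:=\{\theta\in S^m:\theta_0>0\}$. We write $[s^k]f$ for the coefficient of $s^k$ in a polynomial $f$. An event $\{x^*\in\Omega\}$ always includes the feasibility of~\eqref{CP}.

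\section{Preliminaries}\label{sec:prelim}

By~\cite[Section~2]{Gowda_19}, the map $\lambda$ is norm-preserving, positively homogeneous and $1$-Lipschitz, and $\ipt{x}{y}=\ipt{\lambda(x)}{\lambda(y)}$ implies $\lambda(x+y)=\lambda(x)+\lambda(y)$. In particular, $\calE$ and $\calB$ are compact. Our first lemma uses~\eqref{eq:zhao} to move projections from $\bbV$ to $\bbW$.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}[label=(\roman*),leftmargin=1.5\parindent]
\item For all $z\in\bbV$, we have $\lambda(\Pi_\calB(z))=\Pi_\calP(\lambda(z))$.
\item For all $\zeta\in\bbW$, we have $\Pi_\calP(\zeta)\in\calD$ if and only if $\zeta-\Pi_\calD(\zeta)\in\calK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x:=\Pi_\calB(z)$ and $\nu:=z-x$. By~\ref{P1}, \ref{P2} and $\lambda(\nu)\in\calK$, we have $h(\nu)=\max_{u\in\calP}\ipt{\lambda(\nu)}{u}$. Since $\lambda(x)\in\calP$ by~\eqref{eq:zhao},
\[
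h(\nu)=\ipt{\nu}{x}\le\ipt{\lambda(\nu)}{\lambda(x)}\le h(\nu).
\]
Hence $\lambda(z)=\lambda(x)+\lambda(\nu)$ and $\lambda(\nu)\in\calN_\calP(\lambda(x))$, which proves (i). Part (ii) holds because $\calN_\calP(u)=\calN_\calD(u)\cap\calK$ for $u\in\calD$.
\end{proof}

\noindent
The next definition and the two lemmas after it apply to any nonempty compact convex $\calB\subseteq\bbV$. The map $\Pi_\calB$ is $1$-Lipschitz and is the gradient of a convex function. So it has a symmetric Jacobian $J=J(z)$ at almost every $z$, and $0\preceq J\preceq I$. When $z$ is a variable, we always write
\[
x:=\Pi_\calB(z)\qquad\mbox{and}\qquad\nu:=z-x.
\]
Since $\Pi_\calB(z+s\nu)=x$ for $s\ge0$, we have $J\nu=0$.

\begin{definition}\label{def:ab}
For symmetric $J$, let $\pi_k(J):=[s^k]\det(I-J+sJ)$. If $x\ne0$, let $\Sigma$ be the orthogonal projection onto $x^\perp$, and put
\[
\alpha(z):=[s^m]\det(I-J+s\Sigma J),\qquad \beta(z):=\pi_m(J)-\alpha(z).
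\]
If $x=0$, put $\alpha(z)=\beta(z):=0$.
\end{definition}

\noindent
If $0\preceq J\preceq I$, then $(\pi_k(J))_{k\ge0}$ is the law of a sum of independent Bernoulli variables whose means are the eigenvalues of $J$.

\begin{lemma}\label{lem:ab}
\begin{enumerate}[label=(\roman*),leftmargin=1.5\parindent]
\item We have $\alpha,\beta\ge0$, and $\beta=0$ whenever $Jx=0$.
\item For $\omega\in\{\alpha,\beta\}$, any $r>0$ and any Borel function $f\ge0$,
\begin{equation}
\int_\bbV f(x,\nu)\,\omega(z)\,dz=r^{N-m}\int_\bbV f(x,r\nu)\,\omega(z)\,dz. \label{eq:homog}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\ne0$, and use an orthonormal basis whose first vector is $x/\norm{x}$. If $J\prec I$, put $L:=J(I-J)^{-1}\succeq0$. Expansion in principal minors gives
\begin{equation}
\alpha=\det(I-J)\sum_{|\calS|=m,\;1\notin\calS}\det L_{\calS\calS},\qquad \beta=\det(I-J)\sum_{|\calS|=m,\;1\in\calS}\det L_{\calS\calS}. \label{eq:minors}
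\end{equation}
Thus $\alpha,\beta\ge0$, and this extends to $J\preceq I$ by continuity. If $Jx=0$, then $\Sigma J=J$ and $\beta=0$.

For (ii), let $\Psi_r(z):=x+r\nu$. This map is Lipschitz, its inverse is $\Psi_{1/r}$, and $\Pi_\calB\circ\Psi_r=\Pi_\calB$. Almost everywhere, $D\Psi_r=J+r(I-J)\succ0$, and $J':=J(\Psi_r(z))$ satisfies $J'D\Psi_r=J$. Therefore
\[
\det(I-J'+s\Sigma J')\det D\Psi_r=\det(r(I-J)+s\Sigma J),
\]
and the same holds with $I$ in place of $\Sigma$. Comparing coefficients of $s^m$ gives $\omega(\Psi_r(z))\det D\Psi_r=r^{N-m}\omega(z)$. Now change variables by $\Psi_r$.
\end{proof}

\noindent
Our error terms are expressed through
\[
\underline{h}:=\min_{\theta\in S^m}h(M^\top\theta)\qquad\mbox{and}\qquad \varepsilon(s):=\bbP[\,\underline{h}\le s\,].
\]
If $\underline h>0$, then $\underline h$ is the radius of the largest ball about the origin inside $M(\calB)$.

\begin{lemma}[cf.~\cite{Gordon}]\label{lem:gordon}
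If $0\le s\le w-R\sqrt{m+1}$, then $\varepsilon(s)\le\exp\big(-(w-s-R\sqrt{m+1})^2/(2R^2)\big)$.
\end{lemma}

\begin{proof}
Compare the processes $\ipt{\theta}{Mx}$ and $\ipt{g}{x}+R\ipt{g'}{\theta}$ on $S^m\times\calB$, where $g'$ is an independent standard Gaussian vector. Their squared $L^2$ increments are $\norm{x-x'}^2+\ipt{x}{x'}\norm{\theta-\theta'}^2$ and $\norm{x-x'}^2+R^2\norm{\theta-\theta'}^2$. The first is at most the second, with equality if $\theta=\theta'$. So Gordon's min-max inequality gives $\bbE\,\underline h\ge w-R\sqrt{m+1}$. Since $\underline h$ is $R$-Lipschitz in $M$, Gaussian concentration finishes the proof.
\end{proof}

\noindent
Lastly, we state the results from probability that we use. To treat both matrix systems together, we set $d:=n$ in~\ref{E1}.

\begin{lemma}\label{lem:prob}
\begin{enumerate}[label=(\roman*),leftmargin=1.5\parindent]
\item {\rm (Stein identities; see~\cite{BZ})} If $\Phi:\bbV\to\bbV$ is Lipschitz with Jacobian $J$, then, with both evaluated at $g$,
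\[
\bbE\ipt{g}{\Phi}=\bbE\,\tr J\qquad\mbox{and}\qquad\bbE(\ipt{g}{\Phi}-\tr J)^2=\bbE\norm{\Phi}^2+\bbE\,\tr(J^2).
\]
\item {\rm (Local limit theorem; see~\cite{Pitman})} If $Y$ is a sum of independent Bernoulli variables and has variance $\sigma^2>0$, then $|\sigma\,\bbP[Y=k]-\varphi_1((k-\bbE Y)/\sigma)|\le C/\sigma$ for all integers $k$, where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rmt}
Let $n\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=1.5\parindent]
\item {\rm (see~\cite{BS,DS})} In~\ref{E1}, the empirical law of the $\gamma_i/\sqrt n$ tends in probability to the semicircle law on $\calI:=[-\sqrt2,\sqrt2]$. In~\ref{E2}, let $n/d\to\omega\in[0,1]$ and $\calI:=[1-\sqrt\omega,1+\sqrt\omega]$. The empirical law of the $\gamma_i^2/d$ tends in probability to the Marchenko--Pastur law with ratio $\omega$ (a point mass if $\omega=0$). In both cases, $\max_i\mathsf{dist}(\gamma_i/\sqrt d,\calI)\to0$ in probability and $\bbE\norm{\gamma}_\infty^2=O(d)$.
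\item {\rm (\cite[Corollary~1]{FTW})} In~\ref{E1}, $\bbP[\,n\min_{i<n}(\gamma_i-\gamma_{i+1})\ge s\,]\to e^{-s^2/8}$ for $s\ge0$.
\item {\rm (\cite{Edelman})} In~\ref{E2} with $d=n$, $\bbP[\sqrt n\,\gamma_n\ge s]\to e^{-s-s^2/2}$ for $s\ge0$.
\item {\rm (\cite{Soshnikov})} In~\ref{E2} with $d=n$, any fixed number of the variables $2^{2/3}n^{1/6}(\gamma_i-2\sqrt n)$, $i=1,2,\ldots$, converge jointly in law to the top points $\Lambda_1>\Lambda_2>\cdots$ of the Airy point process of the Gaussian orthogonal ensemble. The limit has a density.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:res}

Everything below rests on a formula for the law of $x^*$ in terms of the projections of a single Gaussian vector. For $t>0$, put
\[
x_t:=\Pi_\calB(g/t),\qquad \ell_t:=\ipt{g-tx_t}{tx_t},
\]
and let $J_t$, $\alpha_t$ and $\beta_t$ be the values of $J$, $\alpha$ and $\beta$ at $g/t$. Define a Borel measure on $\bbV$ by
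\begin{equation}
Q(\Omega):=\int_0^\infty\bbE\big[\ind\{x_t\in\Omega,\;\ell_t>0\}\,(m\alpha_t+\ell_t\beta_t)\big]\,\frac{dt}{t}. \label{eq:Q}
\end{equation}

\begin{theorem}\label{thm:law}
Let $\calB\subseteq\bbV$ be any nonempty compact convex set. Then $Q(\bbV)\le1$, and for every $b\in\bbR^m$ and every Borel set $\Omega\subseteq\bbV$,
\begin{equation}
\big|\,\bbP[x^*\in\Omega]-Q(\Omega)\,\big|\le2\,\varepsilon(\norm{b}). \label{eq:law}
\end{equation}
In particular, if $b=0$, $m<\dim\calB$ and $0$ is in the relative interior of $\calB$, then $Q$ is the law of $x^*$.
\end{theorem}

\noindent
Note that $Q$ does not depend on $b$. This comes from the following identity, which we prove in Appendix~\ref{app:hemi}.

\begin{lemma}\label{lem:hemi}
Let $r>0$ and $\ell>\norm{b}$. For $\theta\in S^m_+$, let $q=(q_0,b)$ be determined by $\ipt{q}{\theta}=\ell$, and let $v:=(q-\ell\theta)/r\in\theta^\perp$. Then for $j\in\{0,1\}$,
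\[
(m-1)!\;r^{-m}\int_{S^m_+}\norm{v}^{2j}\varphi_m(v)\,d\theta=\int_0^\infty(\ell t)^j\,t^{m-1}e^{-\ell t-r^2t^2/2}\,dt.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
{\em Step 1: the optimality conditions.} For fixed $A$, define a Lipschitz map of $\bbV\times\bbR^m$ into itself by
\[
F_A(z,y):=(\nu-A^\top y,\;Ax).
\]
The solutions of $F_A(z,y)=(c,b)$ correspond to the pairs $(x,y)$ with $x\in\calB$, $Ax=b$ and $c+A^\top y\in\calN_\calB(x)$. These are the pairs in which $x$ solves~\eqref{CP} and $-y$ is a supergradient at $b$ of the concave optimal value function. The boundary of $A(\calB)$ is a null set, the value function is differentiable almost everywhere in the interior, and the optimizer is unique for almost every $c$. So for almost every $(c,b)$, there is exactly one solution if~\eqref{CP} is feasible, and none otherwise.

For any $(z,y)$, put
\[
\sigma:=(1+\norm{y}^2)^{1/2},\qquad\theta:=(1,y)/\sigma\in S^m_+,\qquad\eta:=\nu/\sigma.
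\]
Let $\ell^*$ be the value of $\ipt{\eta}{x}$ at the solution, and let $\ell^*:=-\infty$ if there is none. At the solution we have $\eta=M^\top\theta\in\calN_\calB(x)$, so that $\ell^*=h(M^\top\theta)$. Since $\underline h>\norm{b}$ implies that $b$ is interior to $A(\calB)$, we obtain, for almost every $b$,
\begin{equation}
\bbP[\ell^*>\norm{b}]\ge1-\varepsilon(\norm{b}). \label{eq:mass}
\end{equation}

Let $\psi\ge0$ be a Borel function on $\bbR^m$. Apply the area formula~\cite{EG} for $F_A$ to the function
\[
\ind\{x\in\Omega,\;\ipt{\eta}{x}>\norm{Ax}\}\;\varphi_N(\nu-A^\top y)\;\psi(Ax),
\]
which vanishes where $x=0$, and take the expectation over $A$. Since $\psi$ is arbitrary, Tonelli's theorem shows that, for almost every $b$,
\begin{equation}
\bbP[x^*\in\Omega,\;\ell^*>\norm{b}]=\iint\ind\{x\in\Omega,\;\ipt{\eta}{x}>\norm{b}\}\;f(z,y)\,D(z,y)\,dz\,dy. \label{eq:KR}
\end{equation}
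Here $f(z,y)$ is the density of the Gaussian vector $(c+A^\top y,Ax)$ at the point $(\nu,b)$, and $D(z,y)$ is the conditional mean of $|\det DF_A(z,y)|$ given that this vector equals $(\nu,b)$. By using a countable generating algebra, we can choose the null set of exceptional $b$ independently of $\Omega$.

{\em Step 2: computing $f$ and $D$.} Fix $(z,y)$ with $x\ne0$, and let $e:=x/\norm{x}$ and $P:=I-\theta\theta^\top$. In the decomposition
\[
M=\theta\,(M^\top\theta)^\top+(PMe)\,e^\top+PM\Sigma,
\]
the components $M^\top\theta\in\bbV$, $PMe\in\theta^\perp$ and $PM\Sigma$ are independent and standard Gaussian on their respective spaces. Let $T:\bbR^{m+1}\to\bbR^m$ delete the coordinate $0$. Then $A=TM$, and the restriction of $T$ to $\theta^\perp$ has determinant $\pm1/\sigma$. We have
\[
(c+A^\top y,\;Ax)=\big(\sigma M^\top\theta,\;\;T(\ipt{M^\top\theta}{x}\,\theta+\norm{x}\,PMe)\big).
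\]
This is a linear image of $(M^\top\theta,PMe)$ with determinant $\pm\sigma^{N-1}\norm{x}^m$. It equals $(\nu,b)$ exactly when $M^\top\theta=\eta$ and $PMe=v$, where $v$ is the vector of Lemma~\ref{lem:hemi} for $\ell=\ipt{\eta}{x}$ and $r=\norm{x}$. Hence
\begin{equation}
f(z,y)=\sigma^{1-N}\norm{x}^{-m}\varphi_N(\eta)\,\varphi_m(v). \label{eq:f}
\end{equation}

Suppose that $J\prec I$, and let $L=J(I-J)^{-1}$. Taking a Schur complement,
\[
\det DF_A=\det\begin{pmatrix}I-J&-A^\top\\ AJ&0\end{pmatrix}=\det(I-J)\det(ALA^\top)\ge0.
\]
Since $L\eta=0$, under the conditioning we have $\det(ALA^\top)=\sigma^{-2}\det(\Gamma L\Gamma^\top)$, where $\Gamma:=ve^\top+PM\Sigma$ maps $\bbV$ to $\theta^\perp$. Choose orthonormal bases, with $e$ as the first vector for $\bbV$. Then $\Gamma$ is an $m\times N$ matrix whose first column is $v$ and whose other columns are independent standard Gaussian vectors. By the Cauchy--Binet formula,
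\[
\det(\Gamma L\Gamma^\top)=\sum_{|\calS|=|\calS'|=m}\det\Gamma_\calS\,\det L_{\calS\calS'}\,\det\Gamma_{\calS'}.
\]
If $\calS\ne\calS'$, some Gaussian column belongs to only one of the two sets. Changing its sign shows that the term has mean zero. Also, $\bbE(\det\Gamma_\calS)^2$ equals $m!$ if $1\notin\calS$, and $(m-1)!\norm{v}^2$ if $1\in\calS$. By~\eqref{eq:minors},
\begin{equation}
D(z,y)=\sigma^{-2}(m-1)!\,(m\alpha+\norm{v}^2\beta). \label{eq:D}
\end{equation}
If $J$ has the eigenvalue $1$, apply this computation to $sJ$ and let $s\uparrow1$.

{\em Step 3: integration.} Insert~\eqref{eq:f} and~\eqref{eq:D} into~\eqref{eq:KR}. For fixed $y$, apply~\eqref{eq:homog} with $r=\sigma$. This replaces $\eta$ by $\nu$ and produces the factor $\sigma^{N-m}$. Since $dy=\sigma^{m+1}d\theta$, all powers of $\sigma$ cancel. Next, integrate over $\theta$ by Lemma~\ref{lem:hemi}, and use
\[
\varphi_N(\nu)\,e^{-t\ipt{\nu}{x}-t^2\norm{x}^2/2}=\varphi_N(\nu+tx).
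\]
We find that~\eqref{eq:KR} equals $Q_{\norm{b}}(\Omega)$, where for $s\ge0$,
\[
Q_s(\Omega):=\int_0^\infty\!\!\int_\bbV\ind\{x\in\Omega,\;\ipt{\nu}{x}>s\}\;t^{m-1}\varphi_N(\nu+tx)\,(m\alpha+t\ipt{\nu}{x}\beta)\,dz\,dt.
\]
Applying~\eqref{eq:homog} with $r=t$ and then substituting $z=g/t$ shows that $Q_0=Q$.

{\em Step 4: conclusion.} We have $Q_s(\bbV)\le1$ for almost every $s>0$, and $Q_s\uparrow Q$ as $s\downarrow0$. Thus $Q(\bbV)\le1$. For almost every $b$, both $Q$ and $\bbP[x^*\in\cdot\,]$ have mass at most $1$ and dominate $Q_{\norm{b}}$, whose mass is at least $1-\varepsilon(\norm{b})$ by~\eqref{eq:mass}. For these $b$, the integrals of any Borel function $\phi:\bbV\to[0,1]$ against the two measures differ by at most $\varepsilon(\norm{b})$.

Given an arbitrary $b$, choose such points $b_k\to b$ with $\norm{b_k}\downarrow\norm{b}$. Then $\varepsilon(\norm{b_k})\to\varepsilon(\norm{b})$. On the event $\{\underline h>\norm{b}\}$, the point $b$ is interior to $A(\calB)$, so the value function is continuous at $b$. By uniqueness, the solutions for $b_k$ converge to the solution for $b$ almost surely on this event. This gives the bound $2\varepsilon(\norm{b})$ for continuous $\phi:\bbV\to[0,1]$, and~\eqref{eq:law} follows by regularity of finite Borel measures.

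Under the last assumptions of the theorem, $M$ almost surely maps the span of $\calB$ onto $\bbR^{m+1}$. Then $0$ is interior to $M(\calB)$, and so $\varepsilon(0)=0$.
\end{proof}

\subsection{First Result}\label{sec:first}

When all points of $\calE$ have the same norm, the integral defining $Q(\calE)$ can be evaluated. This case includes every problem with a prescribed spectrum. The convex function $h$ is twice differentiable almost everywhere, so we may define the random quantities
\[
H:=\nabla^2h(g)\qquad\mbox{and}\qquad\tau:=\sup\{t>0:\Pi_\calP(\gamma/t)\in\calC\},
\]
where $\sup\emptyset:=0$. If $\calC=\{u\}$, Lemma~\ref{lem:transfer}(ii) gives $\tau=\sup\{t\ge0:\gamma-tu\in\calK\}$.

\begin{theorem}\label{thm:exact}
In any FTvN system, suppose that $\calC\cap\calK$ lies on a sphere about the origin and that $0$ is in the relative interior of $\calB$. Then almost surely $\tau<\infty$ and $0\preceq\tau H\preceq I$. Given $g$, let $Z$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $\tau H$. Then
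\begin{equation}
p_m(0)=\bbP[Z\ge m]\qquad\mbox{for all }m\ge1. \label{eq:exact}
\end{equation}
Moreover, $|p_m(b)-\bbP[Z\ge m]|\le2\varepsilon(\norm{b})$ for all $b\in\bbR^m$.
\end{theorem}

\noindent
In particular, $p_m(0)$ is non-increasing in $m$, and $\sum_{m\ge1}p_m(0)=\bbE[\tau\,\tr H]$. We give two examples before the proof.

\begin{example}
Let $\bbV=\bbR^2\times\bbR^2$, $\lambda(x_1,x_2)=(\norm{x_1},\norm{x_2})$ and $\calC=\{(1,1)\}$. Here a product of two circles is relaxed to a product of two discs. The nonzero eigenvalues of $H$ are $1/\gamma_1$ and $1/\gamma_2$, and $\tau=\min\{\gamma_1,\gamma_2\}$. Hence $p_1(0)=1$, $p_3(0)=0$ and
\[
p_2(0)=\bbE\,\frac{\min\{\gamma_1,\gamma_2\}}{\max\{\gamma_1,\gamma_2\}}=\int_0^{\pi/4}2\sin(2s)\tan s\,ds=\frac{\pi}{2}-1.
\]
\end{example}

\begin{example}\label{eg:orbit}
In~\ref{E1}, let $\calC=\{u\}$ with $0\ne u\in\calK$ and $\sum_iu_i=0$. By~\eqref{eq:zhao}, $\calB$ consists of traceless matrices and contains all small ones, so Theorem~\ref{thm:exact} applies. Besides $n$ zeros, the eigenvalues of $H$ are
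\[
\kappa_{ij}:=\frac{u_i-u_j}{\gamma_i-\gamma_j},\qquad i<j,
\]
and $1/\tau$ is their maximum $\kappa_{\max}$. So $p_m(0)$ is the probability of at least $m$ successes in conditionally independent trials with success probabilities $\kappa_{ij}/\kappa_{\max}$. With positive probability only one pair attains the maximum, and therefore $p_2(0)<p_1(0)=1$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $\calB$ lies in the ball of radius $R$ and $\calE$ lies on its boundary, we have
\begin{equation}
x\in\calN_\calB(x)\qquad\mbox{for all }x\in\calE. \label{eq:self}
\end{equation}
Let $\mathcal U:=\{z\in\bbV:\Pi_\calB(z)\in\calE\}$. For $z\in\mathcal U$, \eqref{eq:self} gives $z=x+\nu\in\calN_\calB(x)$, that is, $\Pi_\calB(z)\in\partial h(z)$. At almost every $z$, the map $\partial h$ has a first-order expansion with derivative $\nabla^2h(z)$ (see~\cite[Chapter~13]{RW}). Comparing expansions at density points gives $J=\nabla^2h$ almost everywhere on $\mathcal U$. By~\eqref{eq:self} we also have $\Pi_\calB(z+sx)=x$ for $z\in\mathcal U$ and $s\ge0$. So $Jx=0$, $\beta=0$ and $\alpha=\pi_m(J)$ almost everywhere on $\mathcal U$.

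Almost surely, $\bar x:=\nabla h(g)$ is the unique maximizer of $\ipt{g}{\cdot}$ over $\calB$, and so $\bar x\in\calE$. By Lemma~\ref{lem:transfer}(i) and the previous paragraph,
\[
\Pi_\calP(\gamma/t)\in\calC\iff x_t\in\calE\iff x_t=\bar x\iff g-t\bar x\in\calN_\calB(\bar x).
\]
The cone $\calN_\calB(\bar x)$ is closed, convex and contains $g$. So these conditions hold exactly for $0<t\le\tau$. Since $0\in\calB$, they imply $\ipt{g-t\bar x}{\bar x}\ge0$, and hence $\tau\le h(g)/R^2$. For $0<t<\tau$, it follows that $\ell_t=t(h(g)-tR^2)>0$.

The Hessian of $h$ is homogeneous of degree $-1$. By Fubini's theorem, almost surely $J_t=tH$ for almost every $t\in(0,\tau)$. This proves $0\preceq\tau H\preceq I$, and~\eqref{eq:Q} becomes
\[
Q(\calE)=\bbE\int_0^\tau m\,\pi_m(tH)\,\frac{dt}{t}.
\]
The polynomial $\det(I+t(s-1)H)$ is annihilated by $t\partial_t-(s-1)\partial_s$. Comparing coefficients gives $t\partial_t\pi_k(tH)=k\pi_k(tH)-(k+1)\pi_{k+1}(tH)$. Summing over $k\ge m$ and integrating, we obtain
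\[
Q(\calE)=\bbE\sum_{k\ge m}\pi_k(\tau H)=\bbP[Z\ge m].
\]
Theorem~\ref{thm:law} now gives the last claim, and also~\eqref{eq:exact} for $m<\dim\calB$.

If $m\ge\dim\calB$ and $b=0$, then $x^*=0\notin\calE$ almost surely. On the other hand, the range of $\tau H$ lies in the span of $\calB$ and is orthogonal to $\bar x$, so $Z<\dim\calB$. Both sides of~\eqref{eq:exact} then vanish.
\end{proof}

\subsection{Second Result}\label{sec:second}

We now drop the two assumptions of Theorem~\ref{thm:exact} and consider a sequence of problems indexed by $n\to\infty$. All data, including $\calC$, $m$ and $b$, may depend on $n$. We assume that $w>0$ and
\begin{equation}
m\to\infty,\qquad mR^2/w^2\to0,\qquad\limsup\,\norm{b}/w<1. \tag{A}\label{A}
\end{equation}

\begin{theorem}\label{thm:tv}
Consider~\ref{E1} or~\ref{E2} with any nonempty compact $\calC\cap\calK$, and assume~\eqref{A}. Then there are numbers $t_n=(1+o(1))\,m/w$ such that
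\begin{equation}
\sup_{\Omega}\,\big|\,\bbP[x^*\in\Omega]-\bbP[\Pi_\calB(g/t_n)\in\Omega]\,\big|\to0, \label{eq:tv}
\end{equation}
where $\Omega$ ranges over the Borel subsets of $\bbV$. Consequently,
\begin{equation}
p_m(b)=\bbP\big[\,\Pi_{\conv(\calC\cap\calK)+\calK^\circ}(\gamma/t_n)\in\calC\,\big]+o(1). \label{eq:pm}
\end{equation}
\end{theorem}

\begin{remark}
The condition on $b$ is essentially the condition for feasibility. If~\eqref{CP} is feasible and $b\ne0$, then $h(A^\top b/\norm{b})\ge\norm{b}$. For $\norm{b}>w$, Gaussian concentration bounds the probability of this event by $\exp(-(\norm{b}-w)^2/(2R^2))$. So under the first two conditions in~\eqref{A}, the problem is infeasible with probability tending to one if $\liminf\norm{b}/w>1$.
\end{remark}

\noindent
The proof has two parts. The first is a criterion for general convex sets, and so applies in every FTvN system.

\begin{prop}\label{prop:tv}
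Consider any sequence of compact convex sets $\calB$ for which~\eqref{A} holds and
\begin{equation}
\sup_{0<t\le2m/w}\bbE\,\tr(J_t^2)=o(m). \label{eq:J2}
\end{equation}
Then~\eqref{eq:tv} holds for some $t_n=(1+o(1))\,m/w$.
\end{prop}

\begin{proof}
Let $\Phi_t(g):=tx_t$. Its Jacobian is $J_t$, and $\norm{\Phi_t}^2\le t^2R^2=o(m)$ uniformly for $t\le2m/w$. Since $g-tx_t\in\calN_\calB(x_t)$, for all $s,t>0$ we have
\begin{equation}
x_s\big(g+(s-t)x_t(g)\big)=x_t(g). \label{eq:shift}
\end{equation}

{\em Step 1: the choice of $t_n$.} Let $h_t:=\ipt{g}{x_t}$. The quantity
\[
h_t-\tfrac t2\norm{x_t}^2=\max_{x\in\calB}\big\{\ipt{g}{x}-\tfrac t2\norm{x}^2\big\}
\]
is $(R^2/2)$-Lipschitz in $t$, and it shows that $h(g)-tR^2/2\le h_t\le h(g)$. By~\eqref{eq:shift}, $\norm{x_s-x_t}\le|s-t|R/s$, so $t\norm{x_t}^2$ is $3R^2$-Lipschitz in $t$. Hence $h_t$ is $2R^2$-Lipschitz in $t$. By Lemma~\ref{lem:prob}(i), $\mu(t):=\bbE\,\tr J_t$ equals $t\,\bbE h_t$. Uniformly for $s,t\in(0,2m/w]$, we conclude that
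\begin{equation}
\mu(t)=(1+o(1))\,tw\qquad\mbox{and}\qquad\mu(s)-\mu(t)=(1+o(1))\,(s-t)w. \label{eq:mu}
\end{equation}
So for large $n$, there is $t_n=(1+o(1))\,m/w$ with $\mu(t_n)=m$. In the next two steps, fix $v\in\bbR$ and let $t:=t_n+v\sqrt m/w$.

{\em Step 2: the weight in~\eqref{eq:Q} is nearly deterministic.} Since $J_t(g-\Phi_t)=0$, the gradient of $g\mapsto\ipt{g}{\Phi_t}$ is $\Phi_t+J_t\Phi_t$, whose norm is at most $2tR$. By the Gaussian Poincar\'e inequality, $\ipt{g}{\Phi_t}$ has variance $o(m)$. By Lemma~\ref{lem:prob}(i) and~\eqref{eq:J2}, so does $\tr J_t$. Together with~\eqref{eq:mu}, this gives the following limits in probability:
\[
\frac{\tr J_t-m}{\sqrt m}\to v,\qquad\frac{\tr J_t-\tr(J_t^2)}{m}\to1,\qquad\frac{\ell_t}{m}=\frac{\ipt{g}{\Phi_t}-\norm{\Phi_t}^2}{m}\to1.
\]
By Lemma~\ref{lem:prob}(ii), $\sqrt m\,\pi_m(J_t)\to\varphi_1(v)$ in probability. On $\{\ell_t>0\}$, the numbers $\alpha_t$ and $\beta_t$ are nonnegative with sum $\pi_m(J_t)$. Therefore
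\[
W_v:=\ind\{\ell_t>0\}\,(m\alpha_t+\ell_t\beta_t)\,\frac{\sqrt m}{tw}\to\varphi_1(v)\qquad\mbox{in probability}.
\]

{\em Step 3: $x_t$ and $x_{t_n}$ have nearly the same law.} Let $\delta:=t/t_n-1=O(m^{-1/2})$ and $\Theta(g):=g+\delta\Phi_{t_n}(g)$. For $|\delta|\le1/2$, the map $\Theta$ is a bi-Lipschitz bijection of $\bbV$. The relative entropy of the law of $\Theta(g)$ with respect to that of $g$ is
\[
\bbE\big[\delta\ipt{g}{\Phi_{t_n}}+\tfrac{\delta^2}{2}\norm{\Phi_{t_n}}^2-\log\det(I+\delta J_{t_n})\big]\le\delta^2\,\bbE\big[\tfrac12\norm{\Phi_{t_n}}^2+\tr(J_{t_n}^2)\big]=o(1).
\]
Here we used Lemma~\ref{lem:prob}(i) and the bound $s-\log(1+s)\le s^2$ for $|s|\le1/2$. By~\eqref{eq:shift}, $x_t(\Theta(g))=x_{t_n}(g)$. So by Pinsker's inequality, the total variation distance between the laws of $x_t$ and $x_{t_n}$ tends to zero.

{\em Step 4: conclusion.} Fix $a>0$, restrict~\eqref{eq:Q} to $|v|\le a$, and note that $dt=\sqrt m\,dv/w$. By Steps 2 and 3 and dominated convergence, uniformly in $\Omega$,
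\[
Q(\Omega)\ge\int_{-a}^a\Big(\varphi_1(v)\,\bbP[x_t\in\Omega]-\bbE(\varphi_1(v)-W_v)_+\Big)dv=\bbP[x_{t_n}\in\Omega]\int_{-a}^a\varphi_1(v)\,dv+o(1).
\]
As $a$ is arbitrary, $Q(\Omega)\ge\bbP[x_{t_n}\in\Omega]-o(1)$ uniformly in $\Omega$. Applying this to $\bbV\setminus\Omega$ and using $Q(\bbV)\le1$ gives the matching upper bound. Finally, $\varepsilon(\norm{b})\to0$ by~\eqref{A} and Lemma~\ref{lem:gordon}, so Theorem~\ref{thm:law} yields~\eqref{eq:tv}.
\end{proof}

\noindent
Condition~\eqref{eq:J2} says that most of the trace of $J_t$ comes from small eigenvalues. It fails for polytopes, where $J_t^2=J_t$. The second part of the proof shows that it always holds in the two matrix systems, whatever the shape of $\calC$.

\begin{lemma}\label{lem:J2}
In~\ref{E1} and~\ref{E2}, condition~\eqref{A} implies~\eqref{eq:J2}.
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume that $n/d\to\omega\in[0,1]$. Let $e_1,\ldots,e_n$ be the standard basis of $\bbR^n$. In~\ref{E1}, let $\calR$ consist of the vectors $e_i-e_j$ with $i<j$. In~\ref{E2}, let $\calR$ consist of the vectors $e_i\pm e_j$ with $i<j$, together with $d-n$ copies of each $e_i$.

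Let $0<t\le2m/w$ and $\xi:=\lambda(tx_t)=t\,\Pi_\calP(\gamma/t)$. The matrix $tx_t$ is obtained from $g$ by replacing $\gamma$ with $\xi$ in its eigenvalue or singular value decomposition. Indeed, the resulting matrix lies in $t\calB$, and its distance from $g$ is $\norm{\gamma-\xi}\le\norm{g-tx_t}$. Differentiating along the orbit $\lambda^{-1}(\gamma)$ shows that the numbers
\[
\kappa_\rho:=\ipt{\rho}{\xi}/\ipt{\rho}{\gamma},\qquad\rho\in\calR,
\]
are $N-n$ of the eigenvalues of $J_t$, counted with multiplicity.

Fix $\delta>0$, and define
\[
\chi_\rho:=\frac{\ipt{\rho}{\gamma}^2}{\ipt{\rho}{\gamma}^2+\delta^2d}\in[0,1]\qquad\mbox{and}\qquad f:=\sum_{\rho\in\calR}\frac{\ipt{\rho}{\gamma}}{\ipt{\rho}{\gamma}^2+\delta^2d}\;\rho\in\bbR^n.
\]
All eigenvalues of $J_t$ lie in $[0,1]$, so $\tr(J_t^2)\le\sum_\rho\chi_\rho\kappa_\rho^2+\tr J_t-\sum_\rho\chi_\rho\kappa_\rho$. We have
\[
\sum_\rho\chi_\rho\kappa_\rho^2\le\sum_\rho\frac{\ipt{\rho}{\xi}^2}{\delta^2d}\le\frac{2\norm{\xi}^2}{\delta^2},\qquad\sum_\rho\chi_\rho\kappa_\rho=\ipt{\xi}{f},\qquad\bbE\,\tr J_t=\bbE\ipt{\xi}{\gamma},
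\]
where the last identity is Lemma~\ref{lem:prob}(i). Hence
\begin{equation}
\bbE\,\tr(J_t^2)\le2t^2R^2/\delta^2+\bbE\ipt{\xi}{\gamma-f}. \label{eq:split}
\end{equation}

We claim that
\begin{equation}
\lim_{\delta\downarrow0}\;\limsup_{n\to\infty}\;\bbE\norm{\gamma-f}_\infty/\sqrt d=0. \label{eq:field}
\end{equation}
Let $y:=\gamma/\sqrt d$. For $\zeta$ in the upper half-plane, define in~\ref{E1} and~\ref{E2}, respectively,
\[
s_n(\zeta):=\frac1n\sum_j\frac1{\zeta-y_j}\qquad\mbox{and}\qquad s_n(\zeta):=\frac1d\sum_j\Big(\frac1{\zeta-y_j}+\frac1{\zeta+y_j}\Big)+\frac{d-n}{d\,\zeta}.
\]
Then $f_i/\sqrt d$ differs from $\mathrm{Re}\,s_n(y_i+\mathrm i\delta)$ by at most $1/(\delta d)$. By Lemma~\ref{lem:rmt}(i), $s_n$ converges in probability, locally uniformly, to
\[
s(\zeta)=\zeta-\sqrt{\zeta^2-2}\qquad\mbox{and}\qquad s(\zeta)=\zeta-\zeta^{-1}\sqrt{\big(\zeta^2-(1-\sqrt\omega)^2\big)\big(\zeta^2-(1+\sqrt\omega)^2\big)},
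\]
respectively, with the branches for which $s$ vanishes at infinity. In both cases $s$ extends continuously to $\calI$, and $s(a)-a$ is purely imaginary for $a\in\calI$. So $\mathrm{Re}\,s(a+\mathrm i\delta)\to a$ uniformly in $a\in\calI$ as $\delta\downarrow0$. In addition, $\max_i\mathsf{dist}(y_i,\calI)\to0$ in probability, and $\norm{\gamma-f}_\infty/\sqrt d\le\norm{y}_\infty+1/\delta$ is bounded in $L^2$ for fixed $\delta$. This proves~\eqref{eq:field}.

It remains to bound $\xi$ in the $\ell_1$-norm. Below, $C$ denotes a positive constant that is independent of $n$, $t$, $\delta$ and $\calC$, and $n$ is large. Since $\calB$ is spectral, \ref{P2} gives $\ipt{\bbE\gamma}{u}\le w$ for each $u\in\lambda(\calB)$.

In~\ref{E2}, Chebyshev's sum inequality gives $\ipt{\bbE\gamma}{u}\ge\norm{u}_1\bbE\norm{\gamma}_1/n$, and Lemma~\ref{lem:rmt}(i) gives $\bbE\norm{\gamma}_1\ge n\sqrt d/C$. Thus $\sqrt d\,\norm{\xi}_1\le Ctw$.

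In~\ref{E1}, the sequence $G_k:=\bbE(\gamma_1+\cdots+\gamma_k)$ is concave, $G_0=G_n=0$, and $G_{\lfloor n/2\rfloor}\ge n^{3/2}/C$ by Lemma~\ref{lem:rmt}(i). So $G_k\ge\sqrt n\min\{k,n-k\}/C$. Let $\hat u$ be obtained from $u$ by subtracting its mean from each entry. Then
\[
\sqrt n\,\norm{\hat u}_1\le2\sqrt n\sum_{k<n}(u_k-u_{k+1})\min\{k,n-k\}\le C\sum_{k<n}(u_k-u_{k+1})G_k=C\ipt{\bbE\gamma}{u}.
\]
Thus $\sqrt n\,\norm{\hat\xi}_1\le Ctw$. Since $\sum_if_i=0$, the constant vector $\xi-\hat\xi$ contributes at most $tR\,\bbE|\tr g|/\sqrt n\le tR$ to the last term of~\eqref{eq:split}.

In both cases, since $tw\le2m$ and $t^2R^2=o(m)$, we obtain from~\eqref{eq:split}, for fixed $\delta$,
\[
\sup_{0<t\le2m/w}\bbE\,\tr(J_t^2)\le o(m)+Cm\,\bbE\norm{\gamma-f}_\infty/\sqrt d.
\]
Divide by $m$, let $n\to\infty$, and then use~\eqref{eq:field}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
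Proposition~\ref{prop:tv} and Lemma~\ref{lem:J2} give~\eqref{eq:tv}. For~\eqref{eq:pm}, take $\Omega=\calE$ and apply Lemma~\ref{lem:transfer}(i).
\end{proof}

\subsection{Specializing the Results in Section~\ref{sec:second} to Convex Sets of Spectra}\label{sec:special}

Suppose now that $\calC\cap\calK$ is convex, as it is when $\calC$ is a polyhedron or a single point. The set $\calE$ is in general still non-convex. By Lemma~\ref{lem:transfer}, formula~\eqref{eq:pm} becomes
\begin{equation}
p_m(b)=\bbP\big[\,\gamma-t_n\Pi_{\calC\cap\calK}(\gamma/t_n)\in\calK\,\big]+o(1). \label{eq:convex}
\end{equation}
In~\ref{E1}, this event says that each gap of $\gamma$ is at least $t_n$ times the corresponding gap of the projected point. So exactness is governed by the repulsion between the eigenvalues of $g$.

\begin{corollary}\label{cor:gaps}
In~\ref{E1}, let $\calC\cap\calK$ be convex and assume~\eqref{A}. Let $\Delta_-$ and $\Delta_+$ be the minimum and the maximum of $u_i-u_{i+1}$ over $u\in\calC\cap\calK$ and $i<n$. Then
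\[
\exp\Big(-\frac18\Big(\frac{\Delta_+mn}{w}\Big)^2\Big)-o(1)\;\le\;p_m(b)\;\le\;\exp\Big(-\frac18\Big(\frac{\Delta_-mn}{w}\Big)^2\Big)+o(1).
\]
\end{corollary}

\begin{proof}
The event in~\eqref{eq:convex} holds if $\min_i(\gamma_i-\gamma_{i+1})\ge t_n\Delta_+$, and it implies $\min_i(\gamma_i-\gamma_{i+1})\ge t_n\Delta_-$. Apply Lemma~\ref{lem:rmt}(ii), where the convergence is uniform in $s$ because the limit is continuous.
\end{proof}

\begin{corollary}\label{cor:32}
In~\ref{E1}, fix $\Delta\ge1$, and let $\calC$ be any nonempty closed convex subset of
\[
\{u\in\bbR^n:\textstyle\sum_iu_i=0,\;\;1\le u_i-u_{i+1}\le\Delta\;\mbox{ for all }i<n\}.
\]
Suppose that $m\to\infty$, $m=o(n^2)$ and $\limsup\norm{b}/w<1$.
\begin{enumerate}[label=(\roman*),leftmargin=1.5\parindent]
\item If $m/n^{3/2}\to0$, then $p_m(b)\to1$. If $m/n^{3/2}\to\infty$, then $p_m(b)\to0$.
\item If $\Delta=1$, so that the spectrum is prescribed and equally spaced, and if $m/n^{3/2}\to s\in(0,\infty)$, then
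\[
p_m(b)\to\exp\Big(-\Big(\frac{45\pi^2s}{256}\Big)^2\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $w_1$ be the value of $w$ for $\Delta=1$, where $u_i=(n+1)/2-i$. Let $X$ and $Y$ be independent, with the semicircle law on $[-1,1]$. Integration by parts gives
\[
\bbE|X-Y|=\frac{16}{3\pi^2}\int_{-1}^1(1-a^2)^2\,da=\frac{256}{45\pi^2}.
\]
So by Lemma~\ref{lem:rmt}(i),
\[
w_1=\frac12\,\bbE\sum_{i<j}(\gamma_i-\gamma_j)\sim\frac{n^2\sqrt{2n}}{4}\,\bbE|X-Y|=\frac{64\sqrt2}{45\pi^2}\,n^{5/2}.
\]
If $\sum_iu_i=0$, then $\ipt{\gamma}{u}$ is a linear combination of the gaps of $u$ with nonnegative coefficients. Hence $w_1\le w\le\Delta w_1$ in general. Since $R\le\Delta n^{3/2}$, condition~\eqref{A} holds, and both parts follow from Corollary~\ref{cor:gaps}.
\end{proof}

\begin{remark}
For a single spectrum as in Corollary~\ref{cor:32} and $b=0$, Theorem~\ref{thm:exact} shows that $p_m(0)$ is monotone in $m$. So part (i) then holds without the conditions $m\to\infty$ and $m=o(n^2)$. Two equations make the relaxation fail with positive probability, but it takes on the order of $n^{3/2}$ equations to make failure likely.
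\end{remark}

\noindent
We end with two constraints on singular values. The second is the non-invariant set of~\cite[Example~3.2]{Zhao}.

\begin{corollary}\label{cor:sv}
In~\ref{E2}, let $d=n$, $\limsup\norm{b}/w<1$ and $s\in(0,\infty)$.
\begin{enumerate}[label=(\roman*),leftmargin=1.5\parindent]
\item Let $\calC=\{(1,\ldots,1)\}$, so that $\calE$ is the set of orthogonal matrices. If $m/n\to s$, then
\[
p_m(b)\to\exp\Big(-\frac{3\pi s}{8}-\frac{9\pi^2s^2}{128}\Big).
\]
\item Fix $k\ge1$ and a positive definite $k\times k$ matrix $S$. Let $\calC$ consist of the vectors $u$ with at most $k$ nonzero entries and $u^\top S_nu\le1$, where $S_n$ is positive definite with leading $k\times k$ block $S$. Let $v$ be the maximizer of $\sum_iv_i$ subject to $v_1\ge\cdots\ge v_k\ge0$ and $v^\top Sv\le1$, and put $v_{k+1}:=0$. If $m/n^{1/3}\to s$, then
\[
p_m(b)\to\bbP\Big[\,\Lambda_i-\Lambda_{i+1}\ge\frac{s\,(v_i-v_{i+1})}{2^{1/3}\norm{v}_1}\;\mbox{ for }i=1,\ldots,k\,\Big].
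\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), we have $R^2=n$, and $w=\bbE\norm{\gamma}_1\sim\frac{8}{3\pi}n^{3/2}$ by Lemma~\ref{lem:rmt}(i). So~\eqref{A} holds and $\sqrt n\,t_n\to3\pi s/8$. The event in~\eqref{eq:convex} is $\{\gamma_n\ge t_n\}$, and Lemma~\ref{lem:rmt}(iii) applies.

In (ii), $\calC\cap\calK$ is the fixed compact convex set over which $v$ is optimal, padded with zeros. The maximizer is unique, since the midpoint of two maximizers could be scaled up. For $i\le k$, we have $\gamma_i/(2\sqrt n)\to1$ in probability and in mean. Hence $w\sim2\sqrt n\,\norm{v}_1$ and $R=O(1)$, so~\eqref{A} holds and $t_n\sim sn^{-1/6}/(2\norm{v}_1)$. The point $u:=\Pi_{\calC\cap\calK}(\gamma/t_n)$ maximizes $\ipt{\gamma}{\cdot}-t_n\norm{\cdot}^2/2$ over $\calC\cap\calK$. Dividing this function by $2\sqrt n$ shows that $(u_1,\ldots,u_k)\to v$ in probability. The event in~\eqref{eq:convex} is that $\gamma_i-\gamma_{i+1}\ge t_n(u_i-u_{i+1})$ for all $i\le k$. Now apply Lemma~\ref{lem:rmt}(iv).
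\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:hemi}}\label{app:hemi}

We first reduce to $b=0$. Since $r^2\norm{v}^2=\norm{q}^2-\ell^2$, it suffices to show that, for each bounded continuous $F\ge0$, the function
\[
I_b(\ell):=\int_{S^m_+}F(\norm{q})\,d\theta
\]
agrees with $I_0(\ell)$ for $\ell>\norm{b}$. Let $\chi\ge0$ be continuous with compact support in $(\norm{b},\infty)$. For fixed $\theta$, substitute $\ell=\ipt{q}{\theta}$, so that $d\ell=\theta_0\,dq_0$. This gives
\[
\int\chi(\ell)I_b(\ell)\,d\ell=\int_{S^m_+}\int_\bbR\chi(\ipt{q}{\theta})\,F(\norm{q})\,\theta_0\,dq_0\,d\theta.
\]
For any $\theta\in S^m$, the inequality $\ipt{q}{\theta}>\norm{b}$ forces $q_0\theta_0>0$. So we may integrate over $\theta\in S^m$ and $q_0>0$ instead. By rotation invariance, $\int_{S^m}\chi(\ipt{q}{\theta})\,\theta\,d\theta=\kappa(\norm{q})\,q$, where the function $\kappa$ depends only on $\chi$ and $m$ and vanishes on $[0,\norm{b}]$. The integral therefore equals
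\[
\int_0^\infty F(\norm{q})\,\kappa(\norm{q})\,q_0\,dq_0=\int_0^\infty F(a)\,\kappa(a)\,a\,da.
\]
The same computation for $b=0$, with the same $\chi$, gives the same value. Since $I_b$ and $I_0$ are continuous, they agree on $(\norm{b},\infty)$.

Now let $b=0$, $s:=\ell/r$ and $\theta=(1,y)/(1+\norm{y}^2)^{1/2}$. Then $\norm{v}=s\norm{y}$. For uniform $\theta\in S^m_+$, the variable $\norm{y}$ has the law of $\norm{g'}/|g_0|$, where $(g_0,g')$ is standard Gaussian in $\bbR\times\bbR^m$. We use the classical integral $\bbE\exp(-a^2/(2g_0^2))=e^{-a}$, valid for $a\ge0$. It shows that the average of $e^{-s^2\norm{y}^2/2}$ over $S^m_+$ is $\bbE\,e^{-s\norm{g'}}$. Hence the identity
\begin{equation}
(m-1)!\,(2\pi)^{-m/2}\int_{S^m_+}e^{-s^2\norm{y}^2/2}\,d\theta=\int_0^\infty t^{m-1}e^{-st-t^2/2}\,dt \label{eq:hemi}
\end{equation}
holds up to a factor that does not depend on $s$. Since $d\theta=(1+\norm{y}^2)^{-(m+1)/2}dy$, both sides are asymptotic to $(m-1)!\,s^{-m}$ as $s\to\infty$. So the factor is $1$. Replacing $t$ by $rt$ gives the case $j=0$. Applying $-s\,\partial_s$ to~\eqref{eq:hemi} before this substitution gives the case $j=1$. \qed

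\end{document}
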